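# Sharp Convergence Rate Results for a Safeguarded Exponential Penalty Algorithm in Convex Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Murphy's exponential penalty algorithm keeps its multipliers between a floor and a ceiling. We study it, with exact minimization and nondecreasing penalty parameters $r_k$, for convex programs with semidefinite constraints. If the data have locally Lipschitz derivatives, a strictly complementary solution exists, and $r_k/k\to\infty$, then the multiplier estimates and primal residuals converge R-superlinearly. No constraint qualification, second order condition or uniqueness is needed. For analytic problems with a nonempty bounded solution set and at most exponentially growing $r_k$, strict complementarity is also necessary. So is $r_k/k\to\infty$, unless the constraint matrix vanishes at the solutions. Without the floor, convergence can be sublinear for every polynomial choice of $r_k$. Murphy's asymptotic Newton property is also extended, for twice continuously differentiable problems with a unique primal solution and nonsingular subproblem Hessians.

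---

In [12] Murphy analyzed an exponential penalty algorithm for the convex program NLP, which has constraints $g_i(x)\le0$, $i=1,\dots,m$. We treat the more general problem

$$\underset{x\in E^n}{\text{minimize}}\ f(x)\tag{1}$$

$$\text{subject to}\quad G(x)\preceq0.\tag{2}$$

Here $G$ takes values in the space $\mathbb S$ of symmetric $m\times m$ matrices with a fixed block diagonal pattern. We write $\langle X,Y\rangle=\operatorname{tr}XY$ and use the Frobenius norm. Scalar functions act on a matrix through its eigenvalues. NLP is the case in which $\mathbb S$ consists of the diagonal matrices. Starting from a positive definite $\Lambda_1\in\mathbb S$, the algorithm is

**Step 1:** Find a minimizer $x_k$ of

$$f(x)+\frac1{r_k}\operatorname{tr}\exp[\log\Lambda_k+r_kG(x)].\tag{3}$$

**Step 2:** Compute the multiplier estimate and its safeguarded version,

$$\Gamma_k=\exp[\log\Lambda_k+r_kG(x_k)],\tag{4}$$

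$$\Lambda_{k+1}=\min[U_k,\max[L_k,\Gamma_k]].\tag{5}$$

Unless otherwise stated, $r_k\ge1$ is nondecreasing, $0<L_k\le1/e$, $U_k\ge1$, and

$$L_k\to0,\qquad U_k\to\infty,\qquad r_kL_k\to\infty,\qquad U_k/r_k\to0.\tag{6}$$

For NLP this is the algorithm of [12], apart from the monotonicity of $r_k$ and the normalization of $L_k$ and $U_k$. We say that $a_k\ge0$ tends to zero R-superlinearly if $a_k^{1/k}\to0$.

Murphy assumed Slater's condition, strict convexity, compactness, strict complementarity, uniqueness and linear independence. He identified the limit of the scaled dual Hessian and inferred a superlinear rate. Later rate results for the exponential method on nonlinear programs also use linear independence, strict complementarity and second order conditions [1], [13]. Tseng and Bertsekas [16] obtained rates for degenerate problems in the linear case. Laude [11] gives fast rates for a proximal variant when the solution is interior to the domain of the entropy. Chen and So [5] give a linear rate for the entropic gradient method on polyhedra under strict complementarity and a growth condition.

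For semidefinite constraints, convergence of the iteration without (5) is studied in [8] and [9]. Local rates for other smooth Lagrangians are proved in [14] and [17] under nondegeneracy and second order conditions. Cui, Sun and Toh [6] obtain superlinear convergence without uniqueness for the quadratic augmented Lagrangian, which is not twice differentiable. Garber and Kaplan [10] modify the small eigenvalues in the matrix exponentiated gradient method to save computation, and retain an $O(1/k)$ rate. Su, Vlatakis-Gkaragkounis and Xiong [15] show that optimistic matrix multiplicative weights may align its eigenvectors only at rate $1/k$. The same obstruction affects (4), and we show that Murphy's floor removes it. We know of no earlier superlinear rate for the matrix exponential method with polynomially growing penalty parameters.

Let $f^*$ be the optimal value, and put

$$\mathcal L(x,Y)=f(x)+\langle Y,G(x)\rangle,\qquad \Delta(Y)=f^*-\inf_x\mathcal L(x,Y),\qquad \Delta_k=\Delta(\Gamma_k).$$

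A Kuhn–Tucker pair is an $(x,Y)$ with $G(x)\preceq0$, $Y\succeq0$, $\langle Y,G(x)\rangle=0$ and $\nabla_x\mathcal L(x,Y)=0$. We draw on the following assumptions.

1. $f$ and $G$ are differentiable, $f$ and $\langle Y,G(\cdot)\rangle$ are convex for every $Y\succeq0$, and the minimum in Step 1 is attained for each $k$.
2. Some Kuhn–Tucker pair $(x^*,\Lambda^*)$ is strictly complementary, that is, $\Lambda^*-G(x^*)\succ0$.
3. $\nabla f$ and $G'$ are Lipschitz continuous near $x^*$.

Let $S=-G(x^*)$, and let $s$ be its least positive eigenvalue. Define

$$\eta_k=L_k\exp(-sr_{k+1}/2),\qquad \ell_k=\log(1/L_k).\tag{7}$$

We take $\eta_k=0$ if $S=0$, and $\ell_k=1$ for NLP. The last assumption matters only when $r_k$ grows very slowly, since it holds whenever $r_k/\log k\to\infty$.

4. Either $\sum_k\eta_k<\infty$, or $\Lambda^*$ is the only multiplier.

The ranges $B$ of $\Lambda^*$ and $N$ of $S$ are orthogonal complements. We denote the corresponding blocks of a matrix $X$ by $X_B,X_{BN},X_{NB},X_N$, omitting blocks that belong to a zero subspace. Let

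$$Z=\{H\in\mathbb S:\ H=H_B\oplus0,\ \ G'(x^*)^TH=0\},$$

where $G'(x^*)^T$ is the adjoint of the derivative. The multiplier set $\mathcal M$, which is the zero set of $\Delta$ in the semidefinite cone, consists of the positive semidefinite members of $\Lambda^*+Z$. Let $P$ be the orthogonal projection onto $\Lambda^*+Z$. The letter $C$ denotes constants that are independent of $k$ and may change from line to line.

For $Y\succeq0$ and $X\succ0$ let $D(Y,X)=\operatorname{tr}[Y\log Y-Y\log X-Y+X]$. Expanding gives the three point identity [4]

$$\langle\log X-\log\Gamma,\Gamma-Y\rangle=D(Y,X)-D(Y,\Gamma)-D(\Gamma,X).\tag{8}$$

We use the Courant–Fischer and Weyl theorems, and the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\langle e^X,e^Y\rangle$; see [2]. If $X$ and $Y$ have orthonormal eigenpairs $(\xi_i,u_i)$ and $(\zeta_j,v_j)$, then $\langle a(X),b(Y)\rangle=\sum_{ij}(u_i^Tv_j)^2a(\xi_i)b(\zeta_j)$. Consequently a scalar Lipschitz function keeps its Lipschitz constant on matrices, and

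$$D(Y,X)\ge\|Y-X\|^2/(2R)\qquad\text{if }X,Y\preceq RI.\tag{9}$$

Jensen's inequality gives $u^T(\log X)u\le\log(u^TXu)$ for unit vectors $u$.

Stationarity in (3) says that $\nabla_x\mathcal L(x_k,\Gamma_k)=0$, so $x_k$ minimizes $\mathcal L(\cdot,\Gamma_k)$. For $Y\in\mathcal M$ we have $f^*\le\mathcal L(x_k,Y)$, and therefore

$$r_k\Delta_k\le r_k\langle G(x_k),Y-\Gamma_k\rangle=\langle\log\Lambda_k-\log\Gamma_k,\Gamma_k-Y\rangle.\tag{10}$$

We begin with an error bound, of the kind used in [6], that takes the place of linear independence.

**Lemma 1.** *Under assumptions 1–3, for each $R$ there is a $C$ such that every $\Gamma\in\mathbb S$ with $0\preceq\Gamma\preceq RI$ satisfies*

$$s\operatorname{tr}\Gamma_N\le\langle S,\Gamma\rangle\le\Delta(\Gamma),\qquad \|\Gamma_{BN}\|^2\le\|\Gamma-P\Gamma\|^2\le C\Delta(\Gamma).\tag{11}$$

**Proof.** Let $g=\nabla_x\mathcal L(x^*,\Gamma)=G'(x^*)^T(\Gamma-\Lambda^*)$. By assumption 3 there is a $\kappa$, depending only on $R$, for which

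$$\mathcal L(x^*-g/\kappa,\Gamma)\le\mathcal L(x^*,\Gamma)-|g|^2/(2\kappa).$$

Thus $\Delta(\Gamma)\ge\langle S,\Gamma\rangle+|g|^2/(2\kappa)$, which gives the first assertion.

Put $\Gamma^\circ=\Gamma_B\oplus0\in\mathbb S$. Since $\|\Gamma_{BN}\|^2\le\operatorname{tr}\Gamma_B\operatorname{tr}\Gamma_N$, we have $\|\Gamma-\Gamma^\circ\|^2\le C\Delta(\Gamma)$. On matrices in $\mathbb S$ of the form $H_B\oplus0$, the linear map $G'(x^*)^T$ has kernel $Z$. Hence

$$\|\Gamma^\circ-P\Gamma^\circ\|\le C|G'(x^*)^T(\Gamma^\circ-\Lambda^*)|\le C(|g|+\|\Gamma-\Gamma^\circ\|).$$

The second assertion follows, because $(P\Gamma)_{BN}=0$. ∎

Next we keep the estimates away from multipliers that are not strictly complementary. Bounded relative entropy is a familiar way to do this; see for example [7]. The difficulty here is that the floor adds mass of order $L_k$, which need not be summable.

**Lemma 2.** *Under assumptions 1–4 there are $R,\beta>0$ such that for large $k$*

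$$\Gamma_k\preceq RI,\qquad(\Gamma_k)_B\succeq\beta I,\qquad\Delta_k\le C(\log r_k)/r_k.\tag{12}$$

*In particular $\Lambda_{k+1}=\max[L_k,\Gamma_k]$ for large $k$, $\ell_k^2\Delta_k\to0$, and $\ell_k^2/r_{k+1}\to0$.*

**Proof.** By (6), $\log(1/L_k)\le\log r_k$ for large $k$. Then (8) and (10) give

$$r_{k+1}\Delta_{k+1}\le D(\Lambda^*,\Lambda_{k+1})\le C(\log r_k+\operatorname{tr}\Lambda_{k+1}).\tag{13}$$

So it suffices to prove the first two bounds in (12).

Suppose that the multiplier is unique. Since $U_k/r_k\to0$, (13) gives $\Delta_k\to0$. The function $\Delta$ is convex and lower semicontinuous, and vanishes only at $\Lambda^*$. Hence $\Gamma_k\to\Lambda^*$, and both bounds hold.

Suppose instead that $\sum\eta_k<\infty$. Take $k$ so large that the positive eigenvalues of $\Lambda^*$ lie in $[L_k,U_k]$. Write $r=r_{k+1}$, $\Lambda=\Lambda_{k+1}$, and

$$\Gamma'=\min[U_k,\Gamma_k],\qquad\tilde\Gamma=\exp[\log\Lambda-rS].$$

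Because $0\preceq U_k(\log\Gamma_k-\log\Gamma')\preceq\Gamma_k-\Gamma'$, we have $D(\Lambda^*,\Gamma')\le D(\Lambda^*,\Gamma_k)$.

The matrix $F=\log\Lambda-\log\Gamma'$ satisfies $0\preceq\Lambda-\Gamma'\preceq L_kF$. Also $\Lambda-\Gamma'\preceq L_kI$. Using $\langle\Lambda^*,S\rangle=0$ and the Golden–Thompson inequality,

$$\begin{aligned}D(\Lambda^*,\tilde\Gamma)-D(\Lambda^*,\Gamma')&=-\langle\Lambda^*,F\rangle+\operatorname{tr}\tilde\Gamma-\operatorname{tr}\Gamma'\\&\le-\langle\Lambda^*,F\rangle+\langle\Lambda-\Gamma',e^{-rS}\rangle\\&\le-\langle\Lambda^*,F\rangle+L_k\operatorname{tr}F_B+m\eta_k\ \le\ m\eta_k.\end{aligned}$$

Since $\Delta_{k+1}\ge\langle S,\Gamma_{k+1}-\Lambda^*\rangle$, inequality (10) gives $\langle\log\tilde\Gamma-\log\Gamma_{k+1},\Gamma_{k+1}-\Lambda^*\rangle\ge0$. By (8), $D(\Lambda^*,\Gamma_{k+1})\le D(\Lambda^*,\tilde\Gamma)$. Altogether,

$$D(\Lambda^*,\Gamma_{k+1})\le D(\Lambda^*,\Gamma_k)+m\eta_k,$$

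so $D(\Lambda^*,\Gamma_k)$ is bounded.

Up to a constant this quantity equals $\sum_i(\gamma_i-a_i\log\gamma_i)$, where the $\gamma_i$ are the eigenvalues of $\Gamma_k$ and $0\le a_i\le\|\Lambda^*\|$. Therefore $\Gamma_k\preceq RI$ for some $R$, and $\langle\Lambda^*,(\log R)I-\log\Gamma_k\rangle\le C$. Both matrices in this product are positive semidefinite and $\Lambda_B^*\succ0$, so $(\log\Gamma_k)_B\succeq-CI$. Jensen's inequality now gives $(\Gamma_k)_B\succeq e^{-C}I$. ∎

The floor limits the effect that misaligned eigenvectors can have on the logarithm of the multiplier.

**Lemma 3.** *Let $0\prec\Gamma\preceq RI$, $\Gamma_B\succeq\beta I$ and $\tau=\operatorname{tr}\Gamma_N$. Then*

$$\Gamma=V(\Gamma^1\oplus\Gamma^2)V^T,\qquad\Gamma^1\succeq\beta I,\quad\Gamma^2\preceq\tau I,\quad\|V-I\|\le C\sqrt\tau,\tag{14}$$

*with $V$ orthogonal. If $0<L\le\min[\beta,1/e]$, $\ell=\log(1/L)$ and $W=\log\max[L,\Gamma]$, then*

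$$\|W_{BN}\|\le C\ell\sqrt\tau,\qquad\|W_B-\log\Gamma_B\|\le C\ell\tau,\qquad W_N\preceq\log(\tau+L)I.\tag{15}$$

*Here $C$ depends only on $R,\beta,m$. For NLP, (15) holds with $\ell=1$, and also for $L=0$.*

**Proof.** By the Courant–Fischer theorem, the largest $\dim B$ eigenvalues of $\Gamma$ are at least $\beta$ and the others are at most $\tau$. Let $V$ be an orthogonal matrix of eigenvectors in this order. By polar decomposition, we may multiply $V$ on the right by a block diagonal orthogonal matrix so that $V_B,V_N\succeq0$. This gives the factorization.

We have $\tau\ge\operatorname{tr}(V_{NB}\Gamma^1V_{NB}^T)\ge\beta\|V_{NB}\|^2$, and orthogonality gives $\|V_{BN}\|=\|V_{NB}\|$. Moreover,

$$0\preceq I-V_B\preceq I-V_B^2=V_{BN}V_{BN}^T,$$

and similarly for $V_N$. Thus $V-I$ has diagonal blocks $O(\tau)$ and off-diagonal blocks $O(\sqrt\tau)$. This proves (14).

Now $W=V(\log\Gamma^1\oplus W^2)V^T$ with $\|W^2\|\le C\ell$. Multiplying out gives

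$$W_{BN}=O(\ell\sqrt\tau),\qquad W_B=\log\Gamma^1+O(\ell\tau),\qquad\Gamma_B=\Gamma^1+O(\tau).$$

The logarithm is Lipschitz on $[\beta,\infty)$, so the first two bounds in (15) hold. The third follows from Jensen's inequality and $\max[L,\Gamma]\preceq\Gamma+LI$. For NLP, $W_{BN}=0$ and $W_B=\log\Gamma_B$. ∎

The following inequality eliminates the nonbinding block. It requires no information about the location of $x_k$.

**Lemma 4.** *Let assumptions 1–4 hold, let $k$ be large, and put $W=\log\Lambda_{k+1}$ and $r=r_{k+1}$. For every $Y\in\mathcal M$ with $Y_B\succ0$,*

$$\frac r4\Delta_{k+1}+D(Y,\Gamma_{k+1})\le\langle W_B-\log Y_B,(\Gamma_{k+1}-Y)_B\rangle+C\Big(\frac{\ell_k^2\Delta_k}{r}+\eta_k\Big),\tag{16}$$

*with $C$ independent of $Y$.*

**Proof.** If $N=\{0\}$, apply (8) with $X=Y$ to (10). Otherwise let

$$\tau=\operatorname{tr}(\Gamma_k)_N,\qquad\varepsilon=(\tau+L_k)e^{-sr/2},\qquad X=Y_B\oplus\varepsilon I.$$

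Then $D(Y,X)\le m\varepsilon$. Adding and subtracting $\log X$ in (10), and using (8), we obtain

$$r\Delta_{k+1}+D(Y,\Gamma_{k+1})\le\langle W-\log X,\Gamma_{k+1}-Y\rangle+m\varepsilon.$$

We split the inner product into blocks. By (15), $W_N-(\log\varepsilon)I\preceq(sr/2)I$. By (11), the $N$ block therefore contributes at most $r\Delta_{k+1}/2$. By (11) and (15), the off-diagonal blocks contribute at most

$$C\ell_k\sqrt{\Delta_k\Delta_{k+1}}\le r\Delta_{k+1}/4+C\ell_k^2\Delta_k/r.$$

Finally, $\varepsilon\le C\Delta_k/r+\eta_k$. These estimates give (16). ∎

Our last lemma concerns the primal iterates. It does not assume strict complementarity. Let

$$h(x)=\max[0,\ f(x)-f^*,\ \lambda_{\max}G(x)].$$

This function is convex, and its zero set is the optimal set.

**Lemma 5.** *Let assumption 1 hold, let $f^*$ be finite, and let $\Gamma_k$ be bounded. Put $\delta_k=\|\Gamma_{k+1}-\Gamma_k\|$. Let $\sigma_k$ be the largest eigenvalue of $\Gamma_{k+1}$ below $L_k$, or zero if there is none. For large $k$,*

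$$h(x_{k+1})+|\langle\Gamma_{k+1},G(x_{k+1})\rangle|\le C(\delta_k+\sqrt{\sigma_k}),\tag{17}$$

$$\lambda_{\min}[\Gamma_{k+1}-G(x_{k+1})]\ge1/r_{k+1}-\delta_k.\tag{18}$$

**Proof.** Write $r=r_{k+1}$ and $L=L_k$. For large $k$ the ceiling is inactive and $rL\ge e$. The function $\omega(t)=\log\max[L,t]$ has Lipschitz constant $1/L$. By (4),

$$G(x_{k+1})=-\frac{\omega(\Gamma_{k+1})-\log\Gamma_{k+1}}r+E,\qquad\|E\|=\frac{\|\omega(\Gamma_{k+1})-\omega(\Gamma_k)\|}r\le\delta_k.$$

The first term is negative semidefinite, so $\lambda_{\max}G(x_{k+1})\le\delta_k$. Since $t\log(L/t)\le\sqrt t$ for $0<t<L$, the inner product in (17) has the stated bound. Weak duality gives $f(x_{k+1})-f^*\le-\langle\Gamma_{k+1},G(x_{k+1})\rangle$, which completes (17).

For (18), note that $t+(\omega(t)-\log t)/r\ge1/r$ for every $t>0$. The first summand suffices when $t\ge L/e$, and the second suffices otherwise. ∎

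We can now give the rate of convergence.

**Theorem 1.** *Under assumptions 1–4, for large $k$ we have $\operatorname{dist}(\Gamma_k,\mathcal M)^2\le C\Delta_k$ and*

$$\Delta_{k+1}\le C\Big(\frac{\ell_k}{r_{k+1}}\Big)^2\Delta_k+C\frac{\eta_k}{r_{k+1}},\tag{19}$$

$$\|\Gamma_{k+1}-\Gamma_k\|+|f(x_{k+1})-f^*|+h(x_{k+1})\le C\sqrt{\Delta_k+\eta_k}.\tag{20}$$

**Proof.** Let $Y=P\Gamma_k$, $Y^+=P\Gamma_{k+1}$, $r=r_{k+1}$ and $\mu=\sqrt{\Delta_k+\eta_k}$. By Lemmas 1 and 2, the $B$ blocks of $Y$ and $Y^+$ are bounded and are $\succeq(\beta/2)I$ for large $k$. So both matrices lie in $\mathcal M$, and (11) gives the distance bound.

By (11), (15) and $\ell_k^2\Delta_k\to0$,

$$\|W_B-\log Y_B\|\le C\ell_k\Delta_k+C\|\Gamma_k-Y\|\le C\mu.$$

Apply Lemma 4 to $Y$. With (9) and $\ell_k^2/r\to0$, it gives

$$\|\Gamma_{k+1}-Y\|^2\le C\mu\|\Gamma_{k+1}-Y\|+C\mu^2.$$

Hence $\|\Gamma_{k+1}-Y\|\le C\mu$, and so $\|\Gamma_{k+1}-\Gamma_k\|\le C\mu$.

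Since $P$ is nonexpansive, we also have $\|Y^+-Y\|\le C\mu$. Therefore $\|W_B-\log Y^+_B\|\le C\mu$. Apply Lemma 4 again, this time to $Y^+$, and use (11):

$$\frac r4\Delta_{k+1}\le C\mu\sqrt{\Delta_{k+1}}+C\Big(\frac{\ell_k^2\Delta_k}r+\eta_k\Big).$$

The first term on the right is at most $r\Delta_{k+1}/8+C\mu^2/r$. This proves (19).

Once $L_k<\beta$, (14) and (11) give $\sigma_k\le C\Delta_{k+1}\le C\mu^2$. Lemma 5 then gives $h(x_{k+1})\le C\mu$. Finally,

$$f^*-f(x_{k+1})\le\langle\Lambda^*,G(x_{k+1})\rangle\le Ch(x_{k+1}),$$

which completes (20). ∎

For NLP the argument also covers the classical method, which has no safeguards.

**Corollary.** *Let NLP satisfy assumptions 1–3. Take $L_k=0$, $U_k=\infty$, and any nondecreasing $r_k\to\infty$. Then $\Delta_{k+1}\le C\Delta_k/r_{k+1}^2$ for large $k$.*

**Proof.** By (8) and (10), $D(\Lambda^*,\Gamma_k)$ is nonincreasing and $r_k\Delta_k$ is bounded. The last paragraph of the proof of Lemma 2 then gives (12). Lemma 4 and the proof of (19) apply with $\ell_k=1$ and $\eta_k=0$. ∎

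We return to the parameters (6) and determine when convergence is superlinear.

**Theorem 2.** *Let assumption 1 hold.*

*(a) Suppose that assumptions 2 and 3 hold, and that either $r_k/k\to\infty$ or $G(x^*)=0$. Then $\Gamma_k$ converges to a multiplier $\Lambda^\infty$ with $\Lambda^\infty-G(x^*)\succ0$, and*

$$e_k=\|\Gamma_k-\Lambda^\infty\|+|f(x_k)-f^*|+h(x_k)$$

*tends to zero R-superlinearly. If $r_k=k^a$ with $a>1$, then $e_k\le(k!)^{-a+o(1)}$.*

*(b) Suppose that the optimal set is nonempty and bounded, and that $\Gamma_k$ converges R-superlinearly. If $G(\hat x)\ne0$ for some optimal $\hat x$, then $r_k/k\to\infty$.*

*(c) Suppose that the optimal set is nonempty and bounded, that $f$ and $G$ are real analytic, and that $\sup_kr_k^{1/k}<\infty$. Then $\Gamma_k$ converges R-superlinearly if and only if a strictly complementary pair $(x^*,\Lambda^*)$ exists and either $r_k/k\to\infty$ or $G(x^*)=0$.*

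**Proof.** (a) Here $\eta_k^{1/k}\to0$, so assumption 4 holds. Fix $\theta\in(0,1)$. For large $k$, (19) gives

$$\Delta_{k+1}\le\tfrac12\theta\Delta_k+\tfrac12\theta^{k+1},$$

so $\Delta_k/\theta^k$ is bounded. Thus $\Delta_k\to0$ R-superlinearly. By (20), $\Gamma_k$ has a limit $\Lambda^\infty$ and $e_k\to0$ R-superlinearly. The limit lies in $\mathcal M$ by Theorem 1, and $\Lambda^\infty_B\succeq\beta I$ by Lemma 2.

If $r_k=k^a$ with $a>1$, and $0<b<a$, then for large $k$

$$\Delta_{k+1}\le\tfrac12(k+1)^{-2b}\Delta_k+\tfrac12((k+1)!)^{-2b}.$$

So $(k!)^{2b}\Delta_k$ is bounded. Summing (20) gives the last assertion.

(b) Let $\Lambda^\infty$ be the limit. By Weyl's theorem and $L_k\to0$, we have $\sigma_k\le\|\Gamma_{k+1}-\Lambda^\infty\|$ for large $k$. Thus the right side of (17) tends to zero R-superlinearly. The convex function $h$ has a nonempty bounded zero set, so its level sets are bounded, and hence so is $x_k$.

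By (17), every cluster point of $(x_k,\Gamma_k)$ is a Kuhn–Tucker pair. Consequently $f^*\le\mathcal L(\hat x,\Lambda^\infty)$, so $\langle\Lambda^\infty,G(\hat x)\rangle=0$ and $\Lambda^\infty$ is singular. On the other hand, (4) and (6) give

$$\log\Gamma_k\succeq(\log L_{k-1}-Cr_k)I\succeq-C'r_kI.$$

Therefore $\|\Gamma_k-\Lambda^\infty\|\ge\lambda_{\min}\Gamma_k\ge e^{-C'r_k}$. This forces $r_k/k\to\infty$.

(c) In view of (a) and (b), it remains to derive strict complementarity from R-superlinear convergence. As in (b), the iterates are bounded and the right side of (17) tends to zero R-superlinearly. Choose a compact set $\mathcal K$ containing all $(x_k,\Gamma_k)$, namely a ball times $\{Y\in\mathbb S:0\preceq Y\preceq RI\}$. On $\mathcal K$ define

$$\psi(x,Y)=|\nabla_x\mathcal L(x,Y)|+|\langle Y,G(x)\rangle|+\max[0,\lambda_{\max}G(x)].$$

This function is continuous and subanalytic, and its zeros are Kuhn–Tucker pairs. By (17), $\psi(x_k,\Gamma_k)\to0$ R-superlinearly. In particular $\psi$ has a zero.

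We use the Łojasiewicz inequality [3, Theorem 6.4]: a continuous subanalytic function $\psi$ on a compact subanalytic set, with nonempty zero set, satisfies $\operatorname{dist}(z,\psi^{-1}(0))\le C|\psi(z)|^\alpha$ there for some $C,\alpha>0$. It provides Kuhn–Tucker pairs $(\hat x_k,\hat Y_k)$ whose distance from $(x_k,\Gamma_k)$ tends to zero R-superlinearly.

Since $r_k$ grows at most exponentially, this distance and $\delta_{k-1}$ are both $o(1/r_k)$. By (18),

$$\lambda_{\min}[\hat Y_k-G(\hat x_k)]\ge(1-o(1))/r_k>0$$

for large $k$. These pairs are strictly complementary. ∎

We turn to the Newton structure found in [12]. The dual function of iteration $k$ is

$$\varphi_k(\Lambda)=\min_x\Big\{f(x)+\frac1{r_k}\big(\operatorname{tr}\exp[\log\Lambda+r_kG(x)]-\operatorname{tr}\Lambda\big)\Big\}.$$

The expression in braces is convex in $x$. Suppose that $f$ and $G$ are twice continuously differentiable and that the Hessian of (3) at $x_k$ is nonsingular, as is also required in [12]. By the implicit function theorem, $\varphi_k$ is twice differentiable near $\Lambda_k$. Put $M_k=-\nabla^2\varphi_k(\Lambda_k)$.

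The derivative of the logarithm at $X\succ0$ is

$$K_XH=\int_0^\infty(X+tI)^{-1}H(X+tI)^{-1}dt.$$

In an eigenbasis of $X$, it multiplies $H_{ij}$ by $(\log\xi_i-\log\xi_j)/(\xi_i-\xi_j)$, read as $1/\xi_i$ when $\xi_i=\xi_j$. Its inverse $J_X$ is the derivative of the exponential at $\log X$.

With $K_k=K_{\Lambda_k}$ we have $r_k\nabla\varphi_k(\Lambda_k)=K_k(\Gamma_k-\Lambda_k)$. That is,

$$\Gamma_k=\Lambda_k+r_kK_k^{-1}\nabla\varphi_k(\Lambda_k).\tag{21}$$

This is a Newton step to the extent that $r_kM_k$ agrees with $K_k$. As in [12], we hold the nonbinding multipliers fixed. We also factor out the directions along $\mathcal M$. What remains is the subspace

$$T_k=\{H\in\mathbb S:\ H_N=0,\ \ K_kH\perp Z\}.$$

**Theorem 3.** *Let assumptions 1–4 hold, let $f$ and $G$ be twice continuously differentiable, and let $x^*$ be the only optimal solution. Suppose that the Hessian of (3) at $x_k$ is nonsingular for large $k$. Then, uniformly for $H\in T_k$,*

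$$r_k\langle H,M_kH\rangle=(1+o(1))\langle H,K_kH\rangle.\tag{22}$$

**Proof.** We work at index $k+1$ and write

$$\Lambda=\Lambda_{k+1},\quad\Gamma=\Gamma_{k+1},\quad x=x_{k+1},\quad r=r_{k+1},\quad L=L_k,\quad l=\log(1/L).$$

By (19) and Lemma 2,

$$r_k^2\Delta_k\le C\ell_{k-1}^2\Delta_{k-1}+Cr_k\eta_{k-1}\to0.$$

Hence $\Delta_k$, $\Delta_{k+1}$ and $\eta_k$ are all $o(L^2)$. By (20), $\|\Gamma-\Lambda\|=O(L)$ and $h(x)\to0$. Since $h$ is convex with a single zero, $x\to x^*$.

Lemma 3 now gives

$$\Lambda=V\Lambda'V^T,\quad\Lambda'=\Lambda^1\oplus LI,\qquad\Gamma=\tilde V\Gamma'\tilde V^T,\quad\Gamma'=\Gamma^1\oplus\Gamma^2,$$

where $V-I$ and $\tilde V-I$ are $o(L)$, and $\Lambda^1,\Gamma^1$ have eigenvalues in $[\beta,R]$. By (4), $(\log\Gamma)_N\preceq(C-sr/2)I$. The Courant–Fischer theorem then gives $\Gamma^2\preceq e^{C-sr/2}I$.

In operator norm, $\|K_{\Lambda'}\|\le1/L$ and $\|J_{\Gamma'}\|\le R$. Therefore $K_\Lambda-K_{\Lambda'}=o(1)$ and $J_\Gamma-J_{\Gamma'}=o(L)$.

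Let $H\in T_{k+1}$ and $\nu^2=\langle H,K_\Lambda H\rangle$. The entrywise formula for $K_{\Lambda'}$ shows that

$$\|H_B\|^2+l\|H_{BN}\|^2\le C\nu^2,\qquad\|(K_\Lambda H)_B\|\le C\nu,\qquad\|K_\Lambda H\|^2\le Cl\nu^2.\tag{23}$$

Put $A_t=(\Lambda+tI)^{-1}$. The second derivative of the logarithm at $\Lambda$ in the direction $H$ is $-\Omega$, where

$$\Omega=2\int_0^\infty A_tHA_tHA_t\,dt.$$

Differentiate the expression defining $\varphi_{k+1}$ twice in the direction $(v/r,H)$, and minimize over $v$. This gives

$$r\langle H,M_{k+1}H\rangle=\langle\Gamma,\Omega\rangle-\min_v\Big\{\frac{v^TQv}r+\langle X_v,J_\Gamma X_v\rangle\Big\},\tag{24}$$

where $X_v=K_\Lambda H+G'(x)v$, and $Q=\nabla^2_{xx}\mathcal L(x,\Gamma)$ is positive semidefinite and bounded.

Consider the first term of (24). Differentiating $\operatorname{tr}\exp\log(\Lambda+tH)=\operatorname{tr}(\Lambda+tH)$ twice gives $\langle\Lambda,\Omega\rangle=\nu^2$. With $H'=V^THV$, which differs from $H$ by $o(L)\|H\|$, we have

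$$\begin{aligned}|\langle\Gamma-\Lambda,\Omega\rangle|&\le C\int_0^\infty\frac L{L+t}\,\|A_t^{1/2}HA_t^{1/2}\|^2dt\\&\le C\int_0^\infty\frac L{L+t}\Big[\frac{\|H'_B\|^2}{(\beta+t)^2}+\frac{2\|H'_{BN}\|^2}{(\beta+t)(L+t)}+\frac{\|H'_N\|^2}{(L+t)^2}\Big]dt\\&\le C\big[Ll\|H'_B\|^2+\|H'_{BN}\|^2+\|H'_N\|^2/L\big].\end{aligned}$$

By (23), $H_N=0$ and $l\to\infty$, this is $o(\nu^2)$. Thus $\langle\Gamma,\Omega\rangle=(1+o(1))\nu^2$.

The minimum in (24) is nonnegative. Since $K_\Lambda H\perp Z$, the block $(K_\Lambda H)_B$ lies in the range of $v\mapsto(G'(x^*)v)_B$. So there is a $v$ with $|v|\le C\nu$ and $(K_\Lambda H+G'(x^*)v)_B=0$. For this $v$,

$$\|(X_v)_B\|=o(\nu),\qquad\|X_v\|^2\le Cl\nu^2.$$

In an eigenbasis of $\Gamma'$, the operator $J_{\Gamma'}$ multiplies entries of the $B$ block by at most $R$. It multiplies all other entries by at most the logarithmic mean of $R$ and $e^{C-sr/2}$, which is $O(1/r)$. The minimum is therefore at most

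$$C\nu^2/r+o(\nu^2)+C(1/r+L)\,l\,\nu^2=o(\nu^2),$$

because $l\le\log r$ and $Ll\to0$. This proves (22). ∎

For NLP with linearly independent binding gradients, $Z=\{0\}$ and $T_k$ is the space of binding multipliers. On this space $K_k\to\operatorname{diag}(1/\lambda_i^*)$, so (22) reduces to Theorem 1 of [12].

Two examples show that neither term of (19) can be dropped. The first also shows that the superlinear rate asserted in [12] needs an additional hypothesis.

**Example 1.** Minimize $(x-1)^2/2$ subject to $x\le0$ and $-x-1\le0$. All seven assumptions of [12] hold, and $\lambda^*=(1,0)$. Write $\Gamma_k=\operatorname{diag}(\gamma_1^k,\gamma_2^k)$. For large $k$, the update and stationarity give

$$x_k=r_k^{-1}\log(\gamma_1^k/\gamma_1^{k-1}),\qquad\gamma_2^k=x_k+\gamma_1^k-1.$$

If $\gamma_1^k\to1$ R-superlinearly, then $\Gamma_k$ converges R-superlinearly, and Theorem 2(b) forces $r_k/k\to\infty$. So with $r_k=k$, even the binding multiplier fails to converge superlinearly, although (22) holds.

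**Example 2.** Minimize $x$ subject to $-xI-S\preceq0$, where $S=\operatorname{diag}(0,1)$ and $\mathbb S$ contains all symmetric $2\times2$ matrices. The unique Kuhn–Tucker pair is $x^*=0$, $\Lambda^*=\operatorname{diag}(1,0)$, and it is strictly complementary. Here $\Gamma_k$ is the multiple of $\exp[\log\Lambda_k-r_kS]$ with trace one, and $\Delta_k=(\Gamma_k)_{22}$.

For $X\succ0$ define the complex number

$$z(X)=(\log X)_{11}-(\log X)_{22}+2i(\log X)_{12}.$$

Start with $z(\Lambda_1)=i$, and write $z(\Gamma_k)=w_ke^{i\theta_k}$ with $w_k>0$. The eigenvalues of $\Gamma_k$ are $\gamma_\pm=(1+e^{\mp w_k})^{-1}$, and

$$\Delta_k=\gamma_+\sin^2\tfrac{\theta_k}2+\gamma_-\cos^2\tfrac{\theta_k}2,\qquad(\Gamma_k)_{12}=\tfrac12(\gamma_+-\gamma_-)\sin\theta_k.$$

The safeguard preserves eigenvectors, so

$$w_{k+1}e^{i\theta_{k+1}}=\rho_ke^{i\theta_k}+r_{k+1},\qquad\rho_k=\log\frac{\gamma_+}{\max[L_k,\gamma_-]}>0.\tag{25}$$

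In particular $0<\theta_k<\pi/2$ and $w_k\ge r_k$.

Under (6) we have $\gamma_-\le e^{-r_k}<L_k$ for large $k$, so $\rho_k=\ell_k+o(1)$. Taking imaginary parts in (25) gives $\sin\theta_{k+1}/\sin\theta_k\sim\ell_k/r_{k+1}$. For $r_k=k^a$ with $a>1$, it follows that $\theta_k=(k!)^{-a+o(1)}$ and $\gamma_-=o(\theta_k^2)$. Hence

$$\Delta_{k+1}/\Delta_k\sim(\ell_k/r_{k+1})^2,\qquad\|\Gamma_k-\Lambda^*\|=(k!)^{-a+o(1)}.$$

The logarithmic factor in (19) and the exponent in Theorem 2(a) are therefore exact.

Now remove the floor by taking $L_k=0$. Then $\rho_k=w_k$, so $z(\Gamma_k)=i+r_1+\dots+r_k$ and

$$(\Gamma_k)_{12}\sim\frac1{2(r_1+\dots+r_k)}.$$

Convergence is sublinear whenever $r_k$ grows polynomially. This is the slow alignment of eigenvectors observed, for a different method, in [15].

## Conclusions

For smooth convex problems, the only regularity condition that the superlinear rate requires is the existence of a strictly complementary solution. For analytic problems with a nonempty bounded solution set and at most exponential penalty growth, Theorem 2 gives conditions that are both necessary and sufficient. The Newton structure alone does not decide the rate, because it concerns only the binding multipliers.

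The floor has two effects. It puts mass back on the nonbinding constraints at every iteration, which is why $r_k$ must grow faster than $k$. For ordinary inequalities the Corollary shows that this cost can be avoided by omitting the floor. For matrix constraints the floor also bounds the logarithm of the multiplier, so that errors in the eigenvectors shrink by a factor of order $\log(1/L_k)/r_{k+1}$ at each iteration. In Example 2 with $r_k=k^2$, the error is $(k!)^{-2+o(1)}$ with the floor and of order $k^{-3}$ without it.

These rates count outer iterations with exact minimization. They apply to the estimates $\Gamma_k$ and to the primal residuals. We do not claim that $x_k$ converges when the primal solution is not unique, and we have not bounded the work needed in Step 1.

&nbsp;

1. Bertsekas, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

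2. Bhatia, R., *Matrix Analysis*, Springer, New York, 1997.

3. Bierstone, E. and P. D. Milman, "Semianalytic and Subanalytic Sets," *Publ. Math. IHÉS* 67 (1988), pp. 5–42.

4. Chen, G. and M. Teboulle, "Convergence Analysis of a Proximal-Like Minimization Algorithm Using Bregman Functions," *SIAM J. Optimization* 3 (1993), pp. 538–543.

5. Chen, H. and A. M.-C. So, "On the Iterate Convergence of Bregman Projected Gradient Method," arXiv:2608.05035, 2026.

6. Cui, Y., D. Sun and K.-C. Toh, "On the Asymptotic Superlinear Convergence of the Augmented Lagrangian Method for Semidefinite Programming with Multiple Solutions," arXiv:1610.00875, 2016.

7. Ding, L. and J. Yang, "A Triangular Log-Det PDHG for Semidefinite Programming: Complementarity Selection and Global Linear Convergence," arXiv:2611.03638, 2026.

8. Doljansky, M. and M. Teboulle, "An Interior Proximal Algorithm and the Exponential Multiplier Method for Semidefinite Programming," *SIAM J. Optimization* 9 (1998), pp. 1–13.

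9. Ferreira, O. P., P. R. Oliveira and R. C. M. Silva, "On the Convergence of the Entropy-Exponential Penalty Trajectories and Generalized Proximal Point Methods in Semidefinite Optimization," *J. Global Optimization* 45 (2009), pp. 211–227.

10. Garber, D. and A. Kaplan, "On the Efficient Implementation of the Matrix Exponentiated Gradient Algorithm for Low-Rank Matrix Optimization," arXiv:2012.10469, 2020.

11. Laude, E., "All Roads Lead to Rome: Path-Following Augmented Lagrangian Methods via Bregman Proximal Regularization," arXiv:2602.15710, 2026.

12. Murphy, F. H., "Improved Convergence Rate Results for a Class of Exponential Penalty Functions," Discussion Paper 115, Center for Mathematical Studies in Economics and Management Science, Northwestern University, 1974.

13. Nguyen, V. H. and J.-J. Strodiot, "On the Convergence Rate for a Penalty Function Method of Exponential Type," *J. Optimization Theory and Appl.* 27 (1979), pp. 495–508.

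14. Noll, D., "Local Convergence of an Augmented Lagrangian Method for Matrix Inequality Constrained Programming," *Optimization Methods and Software* 22 (2007), pp. 777–802.

15. Su, Y., E.-V. Vlatakis-Gkaragkounis and P. Xiong, "Average- and Last-Iterate Lower Bounds for Optimistic Matrix Mirror-Prox in Quantum Zero-Sum Games," arXiv:2609.38835, 2026.

16. Tseng, P. and D. P. Bertsekas, "On the Convergence of the Exponential Multiplier Method for Convex Programming," *Mathematical Programming* 60 (1993), pp. 1–19.

17. Zhang, L., Y. Li and J. Wu, "Nonlinear Rescaling Lagrangians for Nonconvex Semidefinite Programming," *Optimization* 63 (2014), pp. 899–920.
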